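# Bias Spectra in Linear Regression and a Sharp Extended Gauss-Markov Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much variance a regression estimator can save by accepting bias. Segert (2024) minimized the total variance of a linear estimator under a Schatten norm bound on its bias operator. We show that for any design, and any attainable bounds on the individual singular values of the bias, one explicit estimator has the least variance in the order of weak log-majorization. Under Gaussian noise it is optimal among non-linear estimators as well. We also determine all matrix norms for which Segert's conclusion holds, and all variance criteria for which ours does. Finally, when only the worst-case bias over a ball is bounded, we show that scalar shrinkage minimizes the worst-case total variance up to a universal constant, and minimizes it exactly if and only if the Gram matrix is a multiple of the identity.

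## 1 Introduction

Most regression procedures in current use are biased on purpose. Ridge, the Lasso, principal components regression and early stopping all accept a systematic error in return for lower variance. The Gauss-Markov theorem identifies the best estimator when no such error is allowed, and one would like an equally definite answer when some is.

Segert (2024) gave one such answer. Suppose that the Gram matrix $G=X^TX$ is invertible, and consider the linear estimators $LY$ whose bias operator $LX-I$ is bounded in a Schatten $p$-norm, $p\ge1$. The one with least total variance has $L=\hat G^{-1}X^T$, where $\hat G\succeq G$ commutes with $G$, and $\hat G$ is explicit for $p=1,2,\infty$. For $p=2$ and $p=\infty$, Eldar (2004) had treated non-linear estimators too, with a constraint on the derivative of the bias. These results concern particular norms and control only the trace of the variance. Segert points out the latter limitation, and mentions other norms and the overparametrized regime as possible extensions.

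In this work we replace the norm by the whole list of singular values of the bias, which we define for non-linear estimators as well. Our main theorem says that it is always best to put the largest bias on the least informative eigenvector of $G$, the second largest on the next, and so on. This one choice minimizes the trace, the determinant and every unitarily invariant norm of the variance. The design may be singular and the constraint need not be convex. We derive formulas for every $p\geq 1$, and find that early-stopped gradient flow is exactly optimal for an average of Schatten penalties.

We then determine how far such a theorem can go. We characterize the norms that lead to estimators of Segert's form, and show that our ordering of variances cannot be strengthened. Lastly, we treat a bound on the worst-case bias itself, where non-linear estimators do help, but by at most a constant factor. Earlier work is reviewed in Section 3, and the proofs are in the appendix.

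## 2 Theory

### 2.1 Setup and Extended Gauss-Markov Theorem for bias spectra

Let $Y=X\beta+\epsilon$, where $X$ is any $N\times d$ matrix, $\mathbb E\epsilon=0$ and $\mathrm{Var}(\epsilon)=I_N$. Write
$$G=X^TX=U\,\mathrm{diag}(g)\,U^T,\qquad 0\le g_1\le\dots\le g_d,$$
with $U$ orthogonal, and let $G^+$ be the pseudoinverse. Singular values $s_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. We put $\mathrm{sym}\,A=(A+A^T)/2$, $x_+=\max(x,0)$ and $0/0=0$.

An *estimator* is a measurable function $\delta(Y)\in\mathbb R^d$ with finite second moments for every $\beta$. Its mean is $\mu(\beta)=\mathbb E_\beta\delta$ and its bias is $r(\beta)=\mu(\beta)-\beta$. A linear estimator $LY$ has bias $B\beta$, where $B=LX-I$, and variance $LL^T$.

For a general estimator we summarize bias and variance by averaging over $\beta$. Fix any spherically symmetric distribution $\pi$ with $\int\beta\beta^Td\pi=\tau^2I$, $0<\tau<\infty$. Its *zero-bias transform* $\pi^*$ is obtained by drawing a radius from the law of $|\beta|$ reweighted by $|\beta|^2$, and then a uniform point in the ball of that radius. If $\pi$ is Gaussian, then $\pi^*=\pi$. If $\pi$ is uniform on a sphere, then $\pi^*$ is uniform on the ball.

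**Definition 1.** The *bias matrix* and *variance* of an estimator are
$$S=\tau^{-2}\int r(\beta)r(\beta)^T\,d\pi,\qquad V=\int \mathrm{Var}_\beta(\delta)\,d\pi^*,$$
assumed finite wherever they are used. Its *bias spectrum* is the vector with entries $b_i=\sqrt{\lambda_i(S)}$.

For a linear estimator, $V=LL^T$ and $b_i=s_i(B)$, whatever $\pi$ is. Segert's constraint $\|B\|_p\le C$ therefore reads $|b|_p\le C$.

Call $c\in\mathbb R^d$ a *profile* if $1\ge c_1\ge\dots\ge c_d\ge0$ and $c_i=1$ whenever $g_i=0$. The associated estimator $L_cY$ is given by
$$L_c=U\,\mathrm{diag}(1-c)\,U^TG^+X^T. \tag{1}$$
It has bias spectrum $c$, and its variance has eigenvalues $(1-c_i)^2/g_i$.

For positive semidefinite matrices, *weak log-majorization* $A\prec_{w\log}A'$ means that $\lambda_1(A)\cdots\lambda_k(A)\le\lambda_1(A')\cdots\lambda_k(A')$ for every $k$.

**Theorem 2 (Sharp Extended Gauss-Markov).** *Let $X$ be arbitrary, and let $\delta$ have bias spectrum $b$ and variance $V$. Assume that $\delta$ is linear, or that the noise is Gaussian. Then the elementwise minimum $c=\min(b,1)$ is a profile, and*
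$$L_cL_c^T\prec_{w\log}V.$$
*That is, for every set $J$ of $k$ indices with $g_i>0$,*
$$\lambda_1(V)\cdots\lambda_k(V)\ \ge\ \prod_{i\in J}\frac{(1-b_i)_+^2}{g_i}. \tag{2}$$
*If $b_1\le1$ and $\mathrm{Tr}\,V=\mathrm{Tr}(L_cL_c^T)$, then $\delta=L_cY$ almost surely, for some choice of the eigenbasis $U$.*

Call a criterion $\Phi(V)$ *monotone* if it respects $\prec_{w\log}$. Examples are all unitarily invariant norms, $\mathrm{Tr}\,V^q$ for every $q>0$, $\det V$ and $\det(I+V)$. Since $(1-c_i)^2$ decreases in $c_i\in[0,1]$, we obtain at once:

**Corollary 2.1.** *Among the estimators covered by Theorem 2:*

*(a) For each profile $c$, the estimator $L_cY$ minimizes every monotone criterion subject to $\min(b_i,1)\le c_i$ for all $i$.*

*(b) If $\Phi$ is monotone and $\Psi$ is non-decreasing in each coordinate, then*
$$\inf\{\Phi(V):\Psi(b)\le C\}=\inf\{\Phi(L_cL_c^T): c\text{ a profile},\ \Psi(c)\le C\}.$$

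Part (b) needs no convexity. It reduces, for example, a Schatten constraint with $0<p<1$ to a problem in $d$ scalar variables.

Under Gaussian noise the competitors include the Lasso and cross-validated Ridge. Some assumption on the noise is needed for this: with uniform noise and $N\ge3$, the midrange is unbiased and beats the sample mean. However, $L_cY$ has the same bias and variance under every noise law. It therefore stays optimal among all estimators when both are evaluated in the worst case over noise laws. Likewise, for convex $\Phi$, Jensen's inequality lets us replace $\Phi(V)$ by $\sup_\beta\Phi(\mathrm{Var}_\beta\,\delta)$.

### 2.2 Formulas for the Optimal Estimator

For the total variance and a separable convex constraint, the reduced problem can be solved one eigenvalue at a time (see A.4).

**Proposition 3.** *Let $\varphi$ be convex, strictly increasing and continuously differentiable on $[0,\infty)$, and let $\alpha>0$. Let $c_i\in[0,1]$ solve*
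$$g_i\,\varphi'(c_i)=\alpha(1-c_i), \tag{3}$$
*with $c_i=0$ if there is no solution. Among the estimators covered by Theorem 2, $L_cY$ is the unique minimizer of $\mathrm{Tr}\,V$ subject to $\sum_i\varphi(b_i)\le\sum_i\varphi(c_i)$.*

As $\alpha$ varies, the bound takes every value strictly between the least attainable one and that of the zero estimator.

#### 2.2.1 Schatten norms and rank

Take $\varphi(x)=x^p/p$ with $1<p<\infty$, and put $\hat g_i=\alpha c_i^{1-p}$. Then $L_c=\hat G^{-1}X^T$ with $\hat G=U\mathrm{diag}(\hat g)U^T$, and (3) becomes
$$\frac{g_i}{\hat g_i}+\Big(\frac{\alpha}{\hat g_i}\Big)^{1/(p-1)}=1. \tag{4}$$
This holds for singular $G$ too. The case $p=2$ is Ridge, and two further closed forms are
$$p=\tfrac32:\ \ \hat G=\tfrac12\Big(G+\sqrt{G^2+4\alpha^2I}\Big),\qquad p=3:\ \ \hat G=G+\tfrac\alpha2I+\sqrt{\alpha G+\tfrac{\alpha^2}4I}.$$
For $p=1$, equation (3) gives $\hat g_i=\max(g_i,\alpha)$, which is Segert's Nuclear estimator.

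The two remaining cases follow from Corollary 2.1(a), so they hold for all monotone criteria at once. A bound $|b|_\infty\le C<1$ is attainable only if $G$ is invertible, and yields the Spectral estimator $(1-C)\hat\beta_{OLS}$. An attainable bound $\mathrm{rank}\,S\le k$ yields principal components regression with the $k$ weakest components removed.

#### 2.2.2 Early stopping

Iterative methods for the loss $|Y-X\beta|^2/2$, started at zero, have the form (1). They satisfy (3) for penalties $\varphi$ that do not depend on the design.

| Method | $c_i$ | $\varphi(x)$ | $\alpha$ |
|---|---|---|---|
| Gradient flow at time $t$ | $e^{-tg_i}$ | $\int_1^2\frac{x^p}{p}\,dp$ | $1/t$ |
| $k$ gradient steps of size $\eta\le1/g_d$ | $(1-\eta g_i)^k$ | $\frac1k\sum_{j=0}^{k-1}\frac{x^{1+j/k}}{1+j/k}$ | $1/(k\eta)$ |
| Ridge of strength $1/\eta$, iterated $k$ times | $(1+\eta g_i)^{-k}$ | $\frac1k\sum_{j=1}^{k}\frac{x^{1+j/k}}{1+j/k}$ | $1/(k\eta)$ |

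To check (3), note that $\varphi'(x)=(1-x)/\log(1/x)$ in the first row, and that $\varphi'$ is a geometric sum in the other two. Thus gradient flow has the least total variance for its value of $\int_1^2p^{-1}|b|_p^p\,dp$, an average of the penalties between Nuclear and Ridge.

### 2.3 Limits of the Theorem

#### 2.3.1 On other matrix norms

Let $\|\cdot\|$ be any norm on $\mathbb R^{d\times d}$, with no invariance assumed. For invertible $G$ and $0\le C<\|I\|$, consider
$$\min\ \mathrm{Tr}(LL^T)\quad\text{subject to}\quad\|LX-I\|\le C. \tag{5}$$
We say that the norm has the *Gauss-Markov property* if Segert's conclusion holds for all such $X$ and $C$. That is, the minimizer is always $\hat G^{-1}X^T$ for a symmetric $\hat G\succeq G$ that commutes with $G$.

**Theorem 4.** *(a) A norm has the Gauss-Markov property if and only if, for every matrix $D$ and every orthogonal $O$, there is a positive semidefinite $D'$ with*
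$$D'\succeq O(\mathrm{sym}\,D)O^T\quad\text{and}\quad\|D'\|\le\|D\|. \tag{6}$$

*(b) For a given invertible $G$, the matrices $\hat G$ that arise from such norms are exactly the matrices $U\mathrm{diag}(\hat g)U^T$ with*
$$\hat g_1\le\dots\le\hat g_d\quad\text{and}\quad \hat g_1/g_1\ge\dots\ge\hat g_d/g_d\ge1. \tag{7}$$
*Each of them arises from a unitarily invariant norm.*

The proof is in A.5. Every unitarily invariant norm satisfies (6), with $D'$ the positive part of $O(\mathrm{sym}\,D)O^T$. So do some non-invariant norms, such as the largest absolute row or column sum, with $D'=\|D\|I$. The entrywise $\ell_q$ norms fail for $q\ne2$ and $d\ge2$.

The Nuclear and Spectral estimators are the two extremes of (7). On the directions that it shrinks, the former keeps $\hat g_i$ constant, while the latter keeps $\hat g_i/g_i$ constant.

#### 2.3.2 On the ordering of variances

At zero bias the optimal variance is least in the Loewner order $\preceq$, and Segert remarks that a statement about traces is weaker. We show in A.6 that weak log-majorization is the exact substitute at non-zero bias.

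**Proposition 5.** *(a) Let $\Phi$ be a function of the eigenvalues of a positive definite matrix. Suppose that for every invertible $G$ and every profile with $c_1<1$, $L_c$ minimizes $\Phi(LL^T)$ subject to $s_i(LX-I)\le c_i$ for all $i$. Then $\Phi$ is monotone.*

*(b) Let the norm in (5) be unitarily invariant, and let $0<C<\|I\|$. Some feasible $L$ has Loewner-least variance if and only if $G$ is a multiple of $I$ and the norm is a multiple of the spectral norm.*

#### 2.3.3 On the averaging distribution

For linear estimators only the second moments of $\pi$ matter. For non-linear ones, spherical symmetry is needed already when $p=2$ (see A.7).

**Proposition 6.** *Let $d\ge2$, let $G$ be invertible and let the noise be Gaussian. Suppose that $\pi$ is supported in a ball and has $\int\beta\beta^Td\pi=\tau^2I$, but is not spherically symmetric. Then for each $\alpha>0$, some estimator has smaller $\mathrm{Tr}\,S$ than Ridge of strength $\alpha$, and smaller total variance at every point of the ball.*

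### 2.4 Worst-Case Bias

A more literal reading of "bounded bias" involves no averaging:
$$|\mathbb E_\beta\delta-\beta|\le CR\quad\text{whenever }|\beta|\le R. \tag{8}$$
For a linear estimator this says $\|B\|_\infty\le C$. The best linear choice is then the Spectral estimator, whose variance is $(1-C)^2G^{-1}$. For a non-linear estimator, (8) does not imply $b_1\le C$, and different arguments are needed.

**Theorem 7.** *Let the noise be Gaussian, $G$ invertible, $0<C<1$ and $R>0$.*

*(a) Every estimator satisfying (8) has, for each $k\le d$,*
$$\sup_{|\beta|\le R}\ \prod_{i\le k}\lambda_i(\mathrm{Var}_\beta\,\delta)\ \ge\ \frac{(1-C)^{2k}}{g_1\cdots g_k}.$$
*The Spectral estimator attains all $d$ bounds.*

*(b) Let $v^*$ be the infimum of $\sup_{|\beta|\le R}\mathrm{Tr}\,\mathrm{Var}_\beta\,\delta$ over all estimators satisfying (8), and let $\rho=(\mathrm{Tr}\,G^{-1})^2/\mathrm{Tr}\,G^{-2}$. Then*
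$$\max\Big(\frac2{33},\ 1-3\rho^{-1/3}\Big)\ \le\ \frac{v^*}{(1-C)^2\,\mathrm{Tr}\,G^{-1}}\ \le\ 1.$$

*(c) This ratio equals 1 if and only if $G$ is a multiple of $I$. Otherwise a cubic polynomial in $\hat\beta_{OLS}$ satisfies (8), and has smaller total variance than the Spectral estimator throughout the ball.*

The proof is in A.8. The effective dimension $\rho$ is of order $d$ when the condition number of $G$ is bounded. In that regime the relative gain from non-linearity vanishes as $d\to\infty$, uniformly in $C$ and $R$.

## 3 Related Work

The closest results are those of Segert (2024) and Eldar (2004). Segert's theorem is contained in Theorem 4(a) together with Section 2.2.1. Eldar's work builds on the uniform Cramér-Rao bound of Hero, Fessler and Usman (1996), and we compare it with ours in A.1. In classical statistics, Hocking, Speed and Lynn (1976) studied biased estimators that are assumed to act diagonally in the eigenbasis of $G$. Fomby, Hill and Johnson (1978) showed that principal components regression has the least total variance among least squares estimators with a given number of linear restrictions. The rank case of Corollary 2.1 extends this.

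Our passage from non-linear to linear estimators uses known ideas. Averaging the Cramér-Rao inequality over a prior is classical; see Ben-Haim and Eldar (2009) and the references there. The zero-bias transform is due to Goldstein and Reinert (1997), and its spherical form appears in Fathi et al. (2022). For Gaussian $\pi$, $p=2$ and $\alpha=\tau^{-2}$, Proposition 3 also follows from the Bayes optimality of Ridge.

Low (1995) found the exact worst-case tradeoff between bias and variance for a scalar linear functional, where affine estimators are optimal. The case $k=1$ of Theorem 7(a) is essentially his bound, and part (c) shows that his conclusion does not carry over to vectors. Derumigny and Schmidt-Hieber (2023) give lower bounds on the tradeoff in nonparametric and high-dimensional models, including one for integrated squared bias that uses a symmetry reduction. Part (b) is an analogue, under a bias constraint, of the asymptotic minimaxity of linear estimators due to Pinsker (1980).

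Finally, Ali, Kolter and Tibshirani (2019) compare the risks of gradient flow and Ridge, and express gradient flow through a quadratic penalty on $\beta$ that depends on the design. The penalty in Section 2.2.2 acts on the bias, and is the same for every design.

## 4 Discussion

We have shown that the bias spectrum determines a least possible variance, attained by shrinking along the eigenvectors of $G$. Ridge, Nuclear and Spectral regression, principal components regression and early stopping are all optimal in this sense, and differ in how they price the bias.

Several questions remain. We have no closed form for $0<p<1$, and we do not know the exact value of $v^*$ for general $G$. We have also not treated criteria $\mathrm{Tr}(\Sigma V)$ with a general test covariance $\Sigma$. By Proposition 5(b), the optimal estimator must then usually depend on $\Sigma$.

## A Appendix

### A.1 Further comparison with Eldar

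Eldar considers a regular parametric model with invertible Fisher information $F$, and lets $B$ be the Jacobian of the bias at one point. The Cramér-Rao inequality gives $\mathrm{Var}\,\delta\succeq(I+B)F^{-1}(I+B)^T$. She minimizes the trace of the right side under a weighted Frobenius or spectral bound on $B$.

Lemma 9 below applies in that setting, with $X=F^{1/2}$ and $L=(I+B)F^{-1/2}$. It gives (2) for the variance at that point, with $b_i=s_i(B)$ and $g_i$ the eigenvalues of $F$. This extends her unweighted bounds to all constraints on singular values and all monotone criteria. It does not cover her weighted norms. The constraints in Theorems 2 and 7 involve only the values of the bias, and place no condition on its derivative.

### A.2 Standard results

We write $\langle A,A'\rangle=\mathrm{Tr}(A^TA')$, and $\partial f$ for the Jacobian of $f$. Besides Brouwer's fixed point theorem, we use the following facts. For F1–F3, see Bhatia (1997, Chapters II–IV).

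**F1 (Fan-Hoffman).** For a square matrix $A$, $\lambda_i(\mathrm{sym}\,A)\le s_i(A)$ for all $i$.

**F2 (Gel'fand-Naimark).** For $i_1<\dots<i_k$, we have $\prod_{j\le k}s_{i_j}(AA')\le\prod_{j\le k}s_j(A)\,s_{i_j}(A')$. Rectangular matrices are padded with zeros.

**F3 (Weyl, Fan).** If $A\prec_{w\log}A'$, then $\|A\|\le\|A'\|$ for every unitarily invariant norm. Also $\mathrm{Tr}f(A)\le\mathrm{Tr}f(A')$ whenever $f$ is continuous and non-decreasing on $[0,\infty)$ and $f(e^t)$ is convex.

**F4 (von Neumann; Theobald, 1975).** We have $\langle A,A'\rangle\le\sum_is_i(A)s_i(A')$. For symmetric matrices, $\langle A,A'\rangle\le\sum_i\lambda_i(A)\lambda_i(A')$, with equality only if one orthonormal basis diagonalizes both with their eigenvalues in the same order.

**F5 (Marshall et al., 2011, 2.B.1 and 5.A.9).** Let $v,w$ be positive vectors with $\mathrm{diag}(v)\prec_{w\log}\mathrm{diag}(w)$. Up to order, $w$ is reached from $v$ by finitely many moves of two kinds: raising one entry, or spreading two entries apart while keeping their product.

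**F6 (Gaussian Poincaré inequality; Boucheron et al., 2013, Chapter 3).** If $\gamma\sim N(0,I)$ and $f$ is a Lipschitz vector-valued map, then $\mathbb E|f(\gamma)-\mathbb Ef(\gamma)|^2\le\mathbb E\|\partial f(\gamma)\|_F^2$.

### A.3 Proof of main theorem

We first replace the estimator by a linear one, and then compare the linear one with $L_c$.

Under Gaussian noise, put $L_\beta=\mathbb E_\beta[\delta\epsilon^T]$. As in any exponential family, $\mu$ is smooth and may be differentiated under the integral sign. Together with $\mathrm{Var}_\beta(\delta-L_\beta\epsilon)\succeq0$, this gives
$$\partial\mu(\beta)=L_\beta X,\qquad \mathrm{Var}_\beta\,\delta\succeq L_\beta L_\beta^T. \tag{9}$$

**Lemma 8.** *Under Gaussian noise there is a matrix $L$ such that $LL^T\preceq V$ and $BB^T\preceq S$, where $B=LX-I$. If both are equalities, then $\delta=LY$ almost surely.*

*Proof.* Let $L=\int L_\beta\,d\pi^*$, which exists by (9) because $V$ is finite. By the divergence theorem, the average of $r(\beta)\beta^T$ over the sphere of radius $a$ equals $a^2/d$ times the average of $\partial r$ over the ball of radius $a$. Integrating over the law of $|\beta|$, whose second moment is $d\tau^2$, we get
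$$\tau^{-2}\int r(\beta)\beta^Td\pi=\int\partial r\,d\pi^*=LX-I=B.$$
Expanding the right sides now verifies the identities
$$S-BB^T=\tau^{-2}\int(r(\beta)-B\beta)(r(\beta)-B\beta)^Td\pi,\qquad V-LL^T=\int\mathrm{Var}_\beta(\delta-LY)\,d\pi^*.$$
Both right sides are positive semidefinite. If the second vanishes, then $\delta(y)-Ly$ is constant for Lebesgue-almost every $y$. This constant equals $r(\beta)-B\beta$, so it is zero if the first vanishes too. ∎

**Lemma 9.** *Let $L$ be any $d\times N$ matrix. Put $D=I-LX$ and $h_i=\lambda_i(\mathrm{sym}\,D)$, and let $m_1\le\dots\le m_d$ be the singular values of $LX$. Then*
$$m_i\ge1-h_i\ge1-s_i(D),\qquad m_i=0\text{ if }g_i=0,\qquad\mathrm{diag}(m_i^2/g_i)\prec_{w\log}LL^T.$$

*Proof.* The $i$th smallest eigenvalue of $\mathrm{sym}(LX)$ is $1-h_i$, so the first claim is F1 applied to $LX$ and to $D$. The second holds because $\mathrm{rank}(LX)\le\mathrm{rank}\,X$. For the third, $m_i$ and $\sqrt{g_i}$ occupy the same position among the singular values of $LX$ and of $X$. For any set $J$ of $k$ indices, F2 therefore gives
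$$\prod_{i\in J}m_i\le\prod_{j\le k}s_j(L)\prod_{i\in J}\sqrt{g_i}.$$
If all $g_i$ with $i\in J$ are positive, square and divide. Otherwise $\prod_{i\in J}m_i^2/g_i=0$. ∎

*Proof of Theorem 2.* If $\delta$ is linear, let $L$ be its matrix. Otherwise take $L$ from Lemma 8. In both cases $DD^T\preceq S$ and $LL^T\preceq V$, so Lemma 9 gives
$$m_i\ge1-h_i\ge1-s_i(D)\ge1-b_i. \tag{10}$$
When $g_i=0$ this forces $b_i\ge1$, so $c$ is a profile. Moreover $m_i\ge(1-b_i)_+=1-c_i$, and hence
$$L_cL_c^T\prec_{w\log}\mathrm{diag}(m_i^2/g_i)\prec_{w\log}LL^T\preceq V. \tag{11}$$

Now suppose that $b_1\le1$ and that the two ends of (11) have the same trace. By F3 all four traces agree, so $m_i=1-b_i$ whenever $g_i>0$. The same holds when $g_i=0$, since both sides vanish. Thus (10) is a chain of equalities for every $i$. It follows that $S=DD^T$ and $V=LL^T$, so $\delta=LY$ almost surely.

It also follows that $M=LX$ has trace $\sum_i(1-h_i)=\sum_im_i$. A matrix whose trace is the sum of its singular values is symmetric and positive semidefinite, as its singular value decomposition shows. Let $P=XG^+X^T$ be the projection onto the column space of $X$. Then $LP=MG^+X^T$, so
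$$\sum_im_i^2/g_i=\mathrm{Tr}(LL^T)=\mathrm{Tr}(M^2G^+)+\|L(I-P)\|_F^2.$$
The symmetric matrix $M$ vanishes on $\ker G$, so it preserves the range of $G$. On that range, F4 applied to $M^2$ and $-G^{-1}$ gives $\mathrm{Tr}(M^2G^+)\ge\sum_im_i^2/g_i$. Therefore $L=LP$ and equality holds in F4. Hence $M=U\mathrm{diag}(m)U^T$ for some ordered eigenbasis $U$ of $G$, which means $L=L_c$. ∎

### A.4 Proof of Proposition 3

The function $g_i\varphi'(x)-\alpha(1-x)$ is strictly increasing in $x$, non-decreasing in $g_i$, and non-negative at $x=1$. So $c$ is well defined and is a profile. For $g_i>0$, $c_i$ is the unique minimizer on $[0,1]$ of
$$\ell_i(x)=(1-x)^2/g_i+2\varphi(x)/\alpha.$$
Take a feasible estimator and put $c'=\min(b,1)$. By Theorem 2, $c'_i=c_i=1$ when $g_i=0$, and
$$\mathrm{Tr}\,V+\frac2\alpha\sum_i\varphi(b_i)\ \ge\ \sum_i\ell_i(c_i')\ \ge\ \sum_i\ell_i(c_i)=\mathrm{Tr}(L_cL_c^T)+\frac2\alpha\sum_i\varphi(c_i).$$
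The constraint then gives $\mathrm{Tr}\,V\ge\mathrm{Tr}(L_cL_c^T)$. Equality forces $b=c'=c$, and then $\delta=L_cY$ by Theorem 2. Since $c_i$ is a function of $g_i$, the choice of $U$ does not matter. ∎

### A.5 Proof of Theorem 4

Among the matrices $L$ with $I-LX=D$, the unique one of least Frobenius norm is $(I-D)G^{-1}X^T$. So (5) amounts to minimizing the strictly convex function $\mathrm{Tr}((I-D)G^{-1}(I-D)^T)$ over $K=\{D:\|D\|\le C\}$. Its gradient is $-2Z$, where $Z=(I-D)G^{-1}$. Hence
$$D\in K\text{ is optimal}\iff D\text{ maximizes }\langle Z,\cdot\rangle\text{ over }K. \tag{12}$$

**Sufficiency of (6).** Let $K_0$ be the set of $c\in[0,\infty)^d$ such that $O\,\mathrm{diag}(c)\,O^T\in K$ for all orthogonal $O$. It is compact, convex and invariant under permutations.

We claim that for each $D\in K$, with $h_i=\lambda_i(\mathrm{sym}\,D)$, some $c\in K_0$ satisfies $c\ge h$. Consider the positive semidefinite $D'\in K$ with $\lambda_i(D')\ge h_i$ for all $i$. They form a compact set, which is non-empty by (6). Choose $D'$ in it with maximal trace. For each $O$, (6) gives a matrix $D''\succeq OD'O^T$ in the same set, and maximality forces $D''=OD'O^T$. So $c=\lambda(D')$ belongs to $K_0$, as claimed.

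Put $f(c)=\sum_i(1-c_i)_+^2/g_i$. By Lemma 9, F3 and the claim, every feasible $L$ has
$$\mathrm{Tr}(LL^T)\ge f(h)\ge\min_{K_0}f.$$
Let $c$ attain this minimum, and put $z_i=(1-c_i)_+/g_i$, so that $\nabla f(c)=-2z$. The segment from $c$ to the vector with entries $i$ and $j$ exchanged lies in $K_0$. Differentiating along it gives
$$(z_i-z_j)(c_i-c_j)\ge0. \tag{13}$$

Let $\bar c$ be the mean of the entries of $c$. Averaging over permutations shows $\bar cI\in K$, so $\bar c\le C/\|I\|<1$. Thus some $c_j<1$, and (13) rules out $c_i\ge1$ for every $i$. The matrix $L=U\mathrm{diag}(z)U^TX^T$ then has $I-LX=U\mathrm{diag}(c)U^T\in K$ and $\mathrm{Tr}(LL^T)=f(c)$. It is therefore the minimizer, and $\hat g_i=1/z_i=g_i/(1-c_i)\ge g_i$.

**Necessity of (6).** Assume the Gauss-Markov property. Let $\|\cdot\|_*$ be the dual norm, and let $K_+$ be the set of positive semidefinite matrices of norm at most 1.

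*Step 1: for each positive definite $Z$, some $D_Z\in K_+$ commutes with $Z$ and satisfies $\langle Z,D_Z\rangle=\|Z\|_*$.*

Let $\mathcal N$ be a closed ball of symmetric matrices centered at $Z^{-1}$, small enough to contain only positive definite ones. For $G\in\mathcal N$ and fixed $C>0$, let $D(G)$ be the optimal $D$. It is continuous in $G$, being the unique minimizer of a jointly continuous function on a fixed compact set.

By assumption, $\hat G(G)=G(I-D(G))^{-1}$ is symmetric. Since $\|D(G)\|\le C$, we have $\hat G(G)-G\to0$ uniformly on $\mathcal N$ as $C\to0$. For small $C$, the continuous map $G\mapsto Z^{-1}+G-\hat G(G)$ therefore sends $\mathcal N$ into itself. Brouwer's theorem gives a $G$ with $\hat G(G)=Z^{-1}$.

For this $G$, the Gauss-Markov property shows that $D(G)=I-ZG$ is positive semidefinite and commutes with $Z$. By (12), we may take $D_Z=D(G)/C$.

*Step 2: $\|OZO^T\|_*=\|Z\|_*$ for all positive definite $Z$ and orthogonal $O$.*

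Let $A$ be skew-symmetric, and put $Z_t=e^{tA}Ze^{-tA}$. By Step 1,
$$\|Z_s\|_*\ge\langle Z_s,D_{Z_t}\rangle=\|Z_t\|_*+(s-t)\langle AZ_t-Z_tA,D_{Z_t}\rangle+o(|s-t|).$$
The middle term vanishes because $Z_t$ and $D_{Z_t}$ commute. The Lipschitz function $t\mapsto\|Z_t\|_*$ thus has zero derivative wherever it is differentiable, so it is constant. This covers $\det O=1$. If $\det O=-1$, multiply $O$ on the right by a reflection that commutes with $Z$.

*Step 3: separation.*

Suppose that (6) fails for some $O$ and some $D$ with $\|D\|=1$. Then $H=O(\mathrm{sym}\,D)O^T$ lies outside the closed convex set $\{D'-P:D'\in K_+,\ P\succeq0\}$. A symmetric $Z$ that strictly separates them must be positive semidefinite, and satisfies $\langle Z,H\rangle>\max_{K_+}\langle Z,\cdot\rangle$. Adding a small multiple of $I$, we may take $Z$ positive definite. Steps 1 and 2 now give the contradiction
$$\|Z\|_*<\langle Z,H\rangle=\langle O^TZO,D\rangle\le\|O^TZO\|_*=\|Z\|_*.$$

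This proves (a). By continuity, Step 2 extends to $Z=uu^T$. For the entrywise $\ell_q$ norm, $\|uu^T\|_*=|u|_{q'}^2$ with $1/q+1/q'=1$. When $d\ge2$ this is rotation invariant only for $q=2$, which justifies the remark after the theorem.

**Part (b).** By (a), the minimizer is the one constructed in the sufficiency proof. Let $i<j$. If $c_i<c_j$ or $z_i<z_j$, then (13) gives $c_i\le c_j$ and $z_i\le z_j$, with one inequality strict. Since $g_i=(1-c_i)/z_i$, this would imply $g_i>g_j$. So $c$ and $z$ are both non-increasing, which is (7).

Conversely, given (7), put $z_i=1/\hat g_i$ and $c_i=1-g_i/\hat g_i\in[0,1)$. Both sequences are non-increasing. Take the unitarily invariant norm $\|D\|=\sum_iz_is_i(D)$ and the bound $C=\sum_iz_ic_i<\|I\|$. By F4, $D=U\mathrm{diag}(c)U^T$ satisfies (12), with $Z=U\mathrm{diag}(z)U^T$. ∎

### A.6 Proof of Proposition 5

**Part (a).** By F5, it suffices to show that $\Phi$ does not decrease under a single move from a positive vector $v$. Choose $0<m_1<\dots<m_d<1$, with $m_d$ small and all ratios $m_{i+1}/m_i$ large. Then $g_i=m_i^2/v_i$ is increasing. Take $X=\mathrm{diag}(\sqrt g)$ and $c=1-m$, so that $L_c$ has variance $\mathrm{diag}(v)$.

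Let $M\preceq I$ be any symmetric matrix whose $i$th smallest eigenvalue is at least $m_i$ for all $i$. Then $L=MX^{-1}$ is feasible and has variance $MG^{-1}M$. It remains to realize each move with such an $M$.

To raise $v_i$ to $w_i$, multiply the $i$th entry of $\mathrm{diag}(m)$ by $\sqrt{w_i/v_i}$. This keeps $M\preceq I$ if $m_d$ is small enough.

To spread $v_i$ and $v_j$, where $i<j$, conjugate $\mathrm{diag}(m)$ by a rotation of the $(i,j)$ plane. The corresponding $2\times2$ block of $MG^{-1}M$ has constant determinant $v_iv_j$. Over a quarter turn, its top eigenvalue moves continuously from $\max(v_i,v_j)$ to at least $v_im_j^2/m_i^2$. It passes through the required value if $m_j/m_i$ is large enough.

**Part (b).** Rescale the norm and $C$ so that $\|e_1e_1^T\|=1$. Then $\|D\|_\infty\le\|D\|\le\|I\|\,\|D\|_\infty$, with equality on the left for matrices of rank one.

Fix a unit vector $u$. As $D$ ranges over $K$, the vector $w=D^Tu$ ranges over the whole ball $|w|\le C$, as $D=uw^T$ shows. The variance of $(I-D)G^{-1}X^TY$ in direction $u$ is $|G^{-1/2}(u-w)|^2$.

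A Loewner-least estimator must solve (5). By Theorem 4, its matrix $D$ is symmetric with eigenvalues in $[0,1)$. The vector $w=Du$ is thus different from $u$, and it minimizes $|G^{-1/2}(u-w)|^2$ over the ball. Hence $|Du|=C$, and $G^{-1}(u-Du)$ is parallel to $Du$.

As $u$ is arbitrary, the first statement gives $D=CI$, and the second then shows that $G$ is a multiple of $I$. Feasibility of $CI$ gives $\|I\|=1$, so the norm is the spectral norm.

Conversely, if $G=gI$ and $\|LX-I\|_\infty\le C<1$, then $LL^T\succeq(LX)(LX)^T/g\succeq(1-C)^2I/g$. The Spectral estimator attains this bound. ∎

### A.7 Proof of Proposition 6

The following perturbation is used both here and in A.8.

**Lemma 10.** *Let the noise be Gaussian, and let $G$ and $Z$ be positive definite. Let $u$ be a polynomial vector field whose divergence is a negative constant. There is a polynomial $\delta_1$ in $\hat\beta_{OLS}$, of the same degree as $u$, with mean $Z^{-1}u(\beta)$. On any given ball, $ZX^TY+t\delta_1$ has uniformly smaller total variance than $ZX^TY$ for all small $t>0$.*

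*Proof.* Write $\hat\beta_{OLS}=\beta+\xi$. The linear map $q\mapsto\mathbb Eq(\cdot+\xi)$ preserves the top-degree part of a polynomial. It is therefore a bijection on polynomials of any bounded degree, which gives $\delta_1$.

By (9), the cross-covariance of $\delta_1$ and $ZX^TY$ is $\mathbb E_\beta[\delta_1\epsilon^T]XZ=Z^{-1}(\partial u)Z$, whose trace is $\mathrm{div}\,u$. So the total variance changes by $2t\,\mathrm{div}\,u+O(t^2)$, uniformly on the ball. ∎

For a polynomial $q$ and $i<j$, define the divergence-free field
$$W_{ij}q=(\partial_jq)e_i-(\partial_iq)e_j.$$
The function $\langle\beta,W_{ij}q\rangle$ is the derivative of $q$ along rotations of the $(i,j)$ plane. If its $\pi$-integral vanished for all $q,i,j$, then the moments of $\pi$ would be invariant under all rotations. Since $\pi$ has compact support and $d\ge2$, it would be spherically symmetric.

So for some $q,i,j$ the integral is positive, after changing the sign of $q$ if necessary. For small $\kappa>0$, the field $u=W_{ij}q-\kappa\beta$ has $\mathrm{div}\,u=-\kappa d$ and $\int\langle\beta,u\rangle d\pi>0$.

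Apply Lemma 10 with $Z=(G+\alpha I)^{-1}$. The squared bias of the perturbed estimator is
$$|-\alpha Z\beta+tZ^{-1}u|^2=\alpha^2|Z\beta|^2-2t\alpha\langle\beta,u\rangle+O(t^2),$$
so $\mathrm{Tr}\,S$ also decreases for small $t>0$. ∎

### A.8 Proof of Theorem 7

**Part (a).** Let $U_k$ consist of the first $k$ columns of $U$. On the ball $|x|\le R$ of $\mathbb R^k$, define $f(x)=U_k^T\mu(U_kx)$. By (8), $|f(x)-x|\le CR$.

If $|y|\le(1-C)R$, then $x\mapsto y+x-f(x)$ maps the ball into itself, and a Brouwer fixed point satisfies $f(x)=y$. The image of $f$ thus contains the ball of radius $(1-C)R$. The volume of the image is at most $\int|\det\partial f|$, so $|\det\partial f(x)|\ge(1-C)^k$ at some $x$.

At $\beta=U_kx$, (9) gives $\partial f=(U_k^TL_\beta)(XU_k)$. The singular values of $XU_k$ are $\sqrt{g_1},\dots,\sqrt{g_k}$. By F2 and (9),
$$(1-C)^{2k}\le g_1\cdots g_k\prod_{i\le k}s_i(L_\beta)^2\le g_1\cdots g_k\prod_{i\le k}\lambda_i(\mathrm{Var}_\beta\,\delta).$$

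**Part (b).** The Spectral estimator gives the upper bound. For the lower bound, suppose that $\delta$ satisfies (8) and has total variance at most $v$ on the ball.

Let $\Pi$ be the Euclidean projection onto the ellipsoid $\{z:|G^{-1/2}z|\le R\}$. It is odd and 1-Lipschitz. For $a>0$, define the Lipschitz map
$$f(\gamma)=\mu\big(G^{-1/2}\Pi(a\gamma)\big).$$
The matrix $XG^{-1/2}$ has orthonormal columns. So (9) gives $\|\partial\mu\,G^{-1/2}\|_F^2\le\|L_\beta\|_F^2\le v$ on the ball, and hence $\|\partial f\|_F^2\le a^2v$ almost everywhere. For $\gamma\sim N(0,I_d)$, F6 yields
$$\mathbb E|f(\gamma)-f(-\gamma)|^2\le4\,\mathbb E|f(\gamma)-\mathbb Ef(\gamma)|^2\le4a^2v.$$

Put $Q=\gamma^TG^{-1}\gamma$. If $a^2Q>R^2$, then $a\gamma$ lies outside the ellipsoid, so $\beta=G^{-1/2}\Pi(a\gamma)$ has length $R$. In that case (8) gives
$$|f(\gamma)-f(-\gamma)|=|\mu(\beta)-\mu(-\beta)|\ge2(1-C)R.$$
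Writing $t=R^2/a^2$, we conclude that
$$v\ge(1-C)^2\,t\,\mathbb P(Q>t)\quad\text{for all }t>0.$$

The variable $Q$ has mean $T=\mathrm{Tr}\,G^{-1}$ and variance $2T^2/\rho$. Cantelli's inequality states that $\mathbb P(Q\le T-x)\le\mathrm{Var}\,Q/(\mathrm{Var}\,Q+x^2)$ for $x>0$. With $t=\theta T$ and $0<\theta<1$, it gives
$$\frac{v}{(1-C)^2T}\ge\frac{\theta(1-\theta)^2}{(1-\theta)^2+2/\rho}.$$
Since $\rho\ge1$, the choice $\theta=1/3$ gives at least $2/33$. For $\rho>1$, the choice $\theta=1-\rho^{-1/3}$ gives $(1-\rho^{-1/3})/(1+2\rho^{-1/3})\ge1-3\rho^{-1/3}$.

**Part (c).** If $G=gI$, then part (a) with $k=d$ and the inequality $\mathrm{Tr}\,A\ge d(\det A)^{1/d}$ give $v^*\ge(1-C)^2d/g$. So the ratio is 1.

Otherwise, work in coordinates in which $G$ is diagonal. Write $\beta=(x,y)\in\mathbb R^k\times\mathbb R^l$, where $x$ is the component in the eigenspace of $g_1$ and $k,l\ge1$. Every eigenvector of $G$ has $x=0$ or $y=0$. Define
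$$u_0=|x|^2\Big(x,\ -\tfrac{k+2}{l}\,y\Big)+|y|^2\Big(-\tfrac{l+2}{k}\,x,\ y\Big).$$
Both summands are divergence-free. At an eigenvector of length $R$ we have $u_0=R^2\beta$, and so $\langle G\beta,u_0\rangle>0$.

To handle the rest of the sphere, define a second divergence-free cubic field
$$u_1=\sum_{i<j}W_{ij}\big[(|\beta|^2-R^2)(g_i-g_j)\beta_i\beta_j\big].$$
On the sphere $|\beta|=R$, only the derivatives of the factor $|\beta|^2-R^2$ contribute, and
$$\langle G\beta,u_1\rangle=2\sum_{i<j}(g_i-g_j)^2\beta_i^2\beta_j^2.$$
This is non-negative and vanishes only at eigenvectors. It is therefore bounded away from zero on the compact subset of the sphere where $\langle G\beta,u_0\rangle\le0$.

Taking $a$ large and then $\kappa>0$ small, we obtain a cubic field $u=u_0+au_1-\kappa\beta$ with $\mathrm{div}\,u=-\kappa d$ and $\langle G\beta,u\rangle>0$ on the sphere. By continuity, $\langle G\beta,u\rangle$ has a positive lower bound on some shell $R'\le|\beta|\le R$ with $R'<R$.

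Apply Lemma 10 with $Z=(1-C)G^{-1}$. Uniformly on the ball, the squared bias of the perturbed estimator is
$$C^2|\beta|^2-\frac{2tC}{1-C}\langle G\beta,u\rangle+O(t^2).$$
For small $t>0$ this is at most $C^2R^2$ on the shell. Inside the shell it is at most $C^2R'^2+O(t)<C^2R^2$. So (8) holds, while the total variance is uniformly smaller than that of the Spectral estimator. ∎
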